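# A short convergence proof for distributed primal-dual subgradient methods under inequality and equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two convergence theorems of Zhu and Martínez for constrained multi-agent convex optimization over time-varying networks. For their penalty algorithm, which handles inequality and equality constraints together, we give a short proof based on one Lyapunov function. It yields the full theorem, removes three of its step-size conditions, and shows that the dual estimates converge too. The theorem for their Lagrangian algorithm is false as stated. We give a counterexample with two agents and a linear objective, and derive a corrected theorem from the same two lemmas.

## I. Introduction

In many networked systems, agents must settle on a common decision although each knows only its own cost and communicates with a changing set of neighbors. A natural strategy is to alternate local averaging with subgradient steps, using multipliers to price the shared constraints.

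This paper concerns two such algorithms due to Zhu and Martínez [17]. The distributed Lagrangian primal-dual subgradient algorithm (DLPDS) allows different local constraint sets but no equality constraint. The distributed penalty primal-dual subgradient algorithm (DPPDS) allows both types of constraint when the local sets coincide. The main results of [17], Theorems 3.2 and 4.2, assert that the respective algorithms converge to an optimal solution and to the optimal value. All references to [17] are to its arXiv version.

*Literature Review.* The algorithms combine the saddle-point methods of [1], [11] with the projected consensus scheme of [12] and the tracking scheme of [16]. The only earlier proof of [17, Theorem 4.2] known to us is the original one. Later papers treat related algorithms: [8] studies running averages, [4] evaluates subgradients at perturbed points, and [9] gives a centralized method without Lipschitz assumptions. Different local sets are handled in [12] under an interior-point condition and in [7] under a regularity condition. It is well known that plain primal-dual iterates can fail to converge without strict convexity; see [5] and the discussion in [4].

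Our tools are classical. Exact penalties are studied in [2], the primal-dual distance as a Lyapunov function goes back to [1], and the quadratic contraction of doubly stochastic averaging is quantified in [10]. We use a deterministic form of the argument of [13]. The closest use of it that we know is [15], which absorbs linearly growing primal-dual directions for a different algorithm on a fixed graph. Our counterexample is built in stages, as is the one in [6], where the graph is switched and the constraint sets are left alone.

*Statement of Contributions.* Our main contribution is a short proof of [17, Theorem 4.2], in the stronger form of Theorem 4.1 below. We measure the distance from the joint primal-dual state to an optimal solution paired with a penalty weight *strictly larger* than a multiplier. The running multipliers then cancel, agent by agent, from the first-order term. What remains is an exact penalty function, which controls feasibility and optimality at once. The whole proof is in Sections V-A and V-B and cites only three textbook facts.

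We also show that [17, Theorem 3.2] and [17, Corollary 6.1] are false, so they cannot be proved at their stated strength. Theorem 3.1 below replaces them. Under the exact hypotheses of [17, Theorem 3.2], it recovers every conclusion except that the primal estimates approach the optimal *set* and need not converge to one point of it.

## II. Problem formulation and assumptions

### A. Problem formulation

The agents $i\in V:=\{1,\dots,N\}$ wish to solve

$$\min_x\ f(x):=\sum_{i=1}^N f^{[i]}(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in X:=\bigcap_{i=1}^N X^{[i]}.\tag{1}$$

The functions $f^{[i]}:\mathbb R^n\to\mathbb R$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex, $h:\mathbb R^n\to\mathbb R^\nu$ is affine, and each $X^{[i]}$ is compact and convex.

**Assumption 2.1 (Slater's condition).** Some $\bar x\in X$ satisfies $g(\bar x)<0$ and $h(\bar x)=0$, and $h$ vanishes at some relative interior point of $X$.

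The optimal value $p^*$ is then finite, and the optimal set $X^*$ is non-empty and compact.

### B. Network model

At time $k$, agent $i$ gives weight $a^i_j(k)\ge0$ to agent $j$. We write $A(k):=[a^i_j(k)]$ and call $(j,i)$ an edge at time $k$ if $a^i_j(k)>0$. As in [17], we assume the following.

**Assumption 2.2 (Non-degeneracy).** For some $\eta>0$, all diagonal entries and all non-zero entries of every $A(k)$ are at least $\eta$.

**Assumption 2.3 (Balanced communication).** Every $A(k)$ is doubly stochastic.

**Assumption 2.4 (Periodic strong connectivity).** For some $B\ge1$, the edges of any $B$ consecutive times together form a strongly connected graph on $V$.

### C. Notation and standard facts

For a family $\xi=(\xi^{[i]})_{i\in V}$ of vectors, put $\hat\xi:=\frac1N\sum_i\xi^{[i]}$ and $\|\xi\|^2:=\sum_i\|\xi^{[i]}\|^2$. The operations $[\cdot]^+$ and $|\cdot|$ act componentwise, $\mathbf 1$ is the all-ones vector, and $\mathcal D$ denotes an arbitrary subgradient. The letter $C$ denotes constants that do not depend on time and may change from line to line.

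We use three standard facts.

1. A finite convex function on $\mathbb R^n$ is Lipschitz, with bounded subgradients, on every bounded set [14, Theorem 24.7].

2. The projection $P_Z$ onto a closed convex set $Z$ satisfies (see, e.g., [12])
$$\|P_Z[u]-z\|^2+\|P_Z[u]-u\|^2\le\|u-z\|^2\qquad\text{for all }z\in Z.\tag{2}$$

3. Under Assumption 2.1, Lagrange multipliers exist [3, Proposition 5.3.5]. That is, for some $\mu^\circ\in\mathbb R^m_{\ge0}$ and $\lambda^\circ\in\mathbb R^\nu$,
$$f(x)+(\mu^\circ)^Tg(x)+(\lambda^\circ)^Th(x)\ge p^*\qquad\text{for all }x\in X.\tag{3}$$

### D. A common form of the two algorithms

Let $c:\mathbb R^n\to\mathbb R^{\bar m}$ have convex components, let $M^{[i]}\subseteq\mathbb R^{\bar m}_{\ge0}$ be closed and convex, and set
$$\Phi^{[i]}(x,w):=f^{[i]}(x)+w^Tc(x).$$
Agent $i$ holds a state $z^{[i]}(k)=(x^{[i]}(k),w^{[i]}(k))$, started anywhere in $X^{[i]}\times\mathbb R^{\bar m}_{\ge0}$. For $k\ge0$ it computes

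$$\begin{aligned}
v^{[i]}(k)&=\big(v_x^{[i]}(k),v_w^{[i]}(k)\big):=\textstyle\sum_j a^i_j(k)z^{[j]}(k),\\
S^{[i]}(k)&:=\mathcal Df^{[i]}(v_x^{[i]}(k))+\textstyle\sum_\ell v_w^{[i]}(k)_\ell\,\mathcal Dc_\ell(v_x^{[i]}(k)),\\
x^{[i]}(k+1)&:=P_{X^{[i]}}\big[v_x^{[i]}(k)-\alpha(k)S^{[i]}(k)\big],\\
w^{[i]}(k+1)&:=P_{M^{[i]}}\big[v_w^{[i]}(k)+\alpha(k)c(v_x^{[i]}(k))\big].
\end{aligned}\tag{4}$$

It estimates $p^*$ by $y^{[i]}(1):=Nf^{[i]}(x^{[i]}(0))$ and, for $k\ge1$,

$$y^{[i]}(k+1):=\sum_j a^i_j(k)y^{[j]}(k)+N\big(f^{[i]}(x^{[i]}(k))-f^{[i]}(x^{[i]}(k-1))\big).\tag{5}$$

**Assumption 2.5 (Step-sizes).** We have $\alpha(k)>0$, $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.

## III. Case (i): no equality constraint

Suppose that $h$ is absent, and write $\mu$ for $w$. The Lagrangian and the dual optimal set are
$$\mathcal L(x,\mu):=f(x)+N\mu^Tg(x),\qquad D^*:=\{\mu\ge0:\ \mathcal L(\cdot,\mu)\ge p^*\text{ on }X\}.$$
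By (3), $D^*$ is non-empty. The DLPDS algorithm is (4)–(5) with $c=g$ and

$$M^{[i]}=\{\mu\ge0:\|\mu\|\le R^{[i]}\},\qquad R^{[i]}>\sup_{\mu^*\in D^*}\|\mu^*\|.\tag{6}$$

**Remark 3.1 (The radii used in [17]).** Fix $\tilde\mu\ge0$ and let $q^{[i]}:=\min_{X^{[i]}}\Phi^{[i]}(\cdot,\tilde\mu)$. In [17], agent $i$ must find $b^{[i]},\gamma^{[i]}>0$ such that
$$f^{[i]}-q^{[i]}\le b^{[i]}\quad\text{and}\quad\max_\ell g_\ell\le-\gamma^{[i]}\qquad\text{on }\{x\in X^{[i]}:g(x)<0\}.$$
It then takes $R^{[i]}>Nb/\gamma$, where $b:=\max_jb^{[j]}$ and $\gamma:=\min_j\gamma^{[j]}$. These radii satisfy (6), since for $\mu^*\in D^*$,
$$\textstyle\sum_iq^{[i]}\le p^*\le\mathcal L(\bar x,\mu^*)\le\sum_iq^{[i]}+Nb-N\gamma\|\mu^*\|.$$
However, $\gamma^{[i]}$ exists only if $g<0$ on all of $X^{[i]}$. Indeed, on this connected set the continuous function $\max_\ell g_\ell$ takes a negative value and omits the interval $(-\gamma^{[i]},0)$. We allow any radii satisfying (6), so as to cover active constraints as well. •

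Theorem 3.2 of [17] asserts that, under Assumptions 2.1–2.5, all $z^{[i]}(k)$ converge to one point of $Z^*:=X^*\times D^*$ and that $y^{[i]}(k)\to p^*$. The first assertion fails.

**Proposition 3.1 (Non-convergence of the DLPDS algorithm).** *For every step-size sequence satisfying Assumption 2.5, there is an instance satisfying Assumptions 2.1–2.4, with radii as in Remark 3.1, whose primal estimates do not converge. It has $N=2$, $n=3$, constant weights, linear objectives and $g\equiv-1$.*

The following statement holds in its place.

**Theorem 3.1 (Convergence properties of the DLPDS algorithm).** *Let Assumptions 2.1–2.5 and (6) hold, and let $i,j\in V$.*

*(a) We have $z^{[i]}(k)-z^{[j]}(k)\to0$, and the distance from $\sum_{t\le k}\alpha(t)z^{[i]}(t)\big/\sum_{t\le k}\alpha(t)$ to $Z^*$ tends to zero.*

*(b) If $g<0$ on $X$, or if $f$ is strictly convex on $X$, then $\operatorname{dist}(z^{[i]}(k),Z^*)\to0$ and $y^{[i]}(k)\to p^*$.*

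By Remark 3.1, part (b) applies whenever the initialization of [17] can be carried out. In that case $D^*=\{0\}$, so the dual estimates converge.

## IV. Case (ii): identical local constraint sets

Now let $X^{[i]}=X$ for all $i$. The DPPDS algorithm is (4)–(5) with
$$w=(\mu,\lambda),\qquad c(x)=\big([g(x)]^+,|h(x)|\big),\qquad M^{[i]}=\mathbb R^{m+\nu}_{\ge0}.$$
Since $c\ge0$, the dual projection in (4) has no effect, and this is exactly the algorithm of [17]. Our main result is the following.

**Theorem 4.1 (Convergence properties of the DPPDS algorithm).** *Let Assumptions 2.1–2.5 hold. There are $\tilde x\in X^*$ and $\tilde w\in\mathbb R^{m+\nu}_{\ge0}$ such that, for every $i\in V$,*
$$x^{[i]}(k)\to\tilde x,\qquad w^{[i]}(k)\to\tilde w,\qquad y^{[i]}(k)\to p^*.$$

**Remark 4.1.** Theorem 4.2 of [17] states the first and third limits. With $s(k):=\sum_{t\le k}\alpha(t)$, it also requires
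$$\alpha(k+1)s(k)\to0,\qquad\sum_k\alpha(k+1)^2s(k)<\infty,\qquad\sum_k\alpha(k+1)^2s(k)^2<\infty.$$
For $\alpha(k)=(k+1)^{-a}$, it thus covers $3/4<a\le1$, while Theorem 4.1 covers $1/2<a\le1$. •

## V. Convergence analysis

### A. Two lemmas

The first lemma contains all that we need about the network.

**Lemma 5.1 (Consensus with inputs).** *Let $\xi^{[i]}(k+1)=\sum_ja^i_j(k)\xi^{[j]}(k)+e^{[i]}(k)$, and put $\delta(k):=\big(\sum_i\|\xi^{[i]}(k)-\hat\xi(k)\|^2\big)^{1/2}$. Under Assumptions 2.2–2.4:*

*(a) there is a constant $\kappa$ such that, for all $k_0\le K$,*
$$\sum_{k=k_0}^{K}\delta(k)^2\le\kappa\Big(\delta(k_0)^2+\sum_{k=k_0}^{K-1}\|e(k)\|^2\Big);$$

*(b) if $e(k)\to0$, then $\delta(k)\to0$.*

*Proof.* If $A$ is doubly stochastic with positive diagonal, convexity gives
$$\|A\xi\|^2=\sum_i\Big\|\sum_ja^i_j\xi^{[j]}\Big\|^2\le\sum_{i,j}a^i_j\|\xi^{[j]}\|^2=\|\xi\|^2.\tag{7}$$
Equality forces $\xi^{[j]}=\xi^{[i]}$ on every edge, and hence $A\xi=\xi$. So if a product of $B$ matrices as in Assumptions 2.2–2.4 preserves $\|\xi\|$, then all $\xi^{[i]}$ are equal. These $B$-tuples of matrices form a compact set, because the bound $\eta$ keeps edges from vanishing in a limit. Hence all such products contract the invariant subspace $\{\hat\xi=0\}$ by a common factor $\rho\in(0,1)$.

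The deviations $\xi^{[i]}-\hat\xi$ obey the given recursion with inputs $e^{[i]}-\hat e$, whose joint norm is at most $\|e\|$. With $\beta(t):=\rho^{\lfloor t/B\rfloor}$, it follows that
$$\delta(k)\le\beta(k-k_0)\delta(k_0)+\sum_{t=k_0}^{k-1}\beta(k-1-t)\|e(t)\|.$$
As $\beta$ is summable, this gives (b). Squaring, applying the Cauchy–Schwarz inequality and summing over $k$ gives (a), with $\kappa=(\sum_t\beta(t))^2$. ∎

Put $Z^{[i]}:=X^{[i]}\times M^{[i]}$, $Z:=\bigcap_iZ^{[i]}$ and $G^{[i]}(k):=\big(S^{[i]}(k),-c(v_x^{[i]}(k))\big)$. Then (4) reads
$$z^{[i]}(k+1)=P_{Z^{[i]}}\big[v^{[i]}(k)-\alpha(k)G^{[i]}(k)\big]=:v^{[i]}(k)+e^{[i]}(k).$$
From now on, $e$ and $\delta$ refer to this recursion. Since $v^{[i]}(k)$ is a convex combination of the states, $\|v^{[i]}(k)-\hat z(k)\|\le\delta(k)$. For a point $z\in Z$, our Lyapunov function is
$$W_z(k):=\sum_i\|z^{[i]}(k)-z\|^2=N\|\hat z(k)-z\|^2+\delta(k)^2.$$

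**Lemma 5.2 (Basic iteration relation).** *For every $z=(x,w)\in Z$ and $k\ge0$,*
$$\begin{aligned}W_z(k+1)+\|e(k)+\alpha(k)G(k)\|^2\le{}&W_z(k)+\alpha(k)^2\|G(k)\|^2\\&-2\alpha(k)\sum_i\big[\Phi^{[i]}(v_x^{[i]}(k),w)-\Phi^{[i]}(x,v_w^{[i]}(k))\big].\end{aligned}\tag{8}$$

*Proof.* By (2), the left side is at most $\sum_i\|v^{[i]}(k)-z-\alpha(k)G^{[i]}(k)\|^2$. Expand the squares. By (7), $\sum_i\|v^{[i]}(k)-z\|^2\le W_z(k)$. For each cross term, omitting $i$ and $k$, the subgradient inequality gives
$$\begin{aligned}G^T(v-z)&=S^T(v_x-x)+c(v_x)^T(w-v_w)\\&\ge\big[\Phi(v_x,v_w)-\Phi(x,v_w)\big]+\big[\Phi(v_x,w)-\Phi(v_x,v_w)\big].\end{aligned}$$
The two terms $\Phi(v_x,v_w)$ cancel, and (8) follows. ∎

### B. Proof of Theorem 4.1

*Step 1: an exact penalty.* With the multipliers of (3), define
$$w^*:=\tfrac1N\big((\mu^\circ,|\lambda^\circ|)+\mathbf 1\big),\qquad F(x):=\sum_i\Phi^{[i]}(x,w^*)=f(x)+N(w^*)^Tc(x).$$
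By (3), $F(x)\ge p^*+\mathbf 1^Tc(x)$ on $X$. Thus $F\ge p^*$ on $X$, and equality forces $c(x)=0$ and $f(x)=p^*$, that is, $x\in X^*$.

*Step 2: descent.* Fix any $x^*\in X^*$ and let $W:=W_{(x^*,w^*)}$. Since $c(x^*)=0$, we have $\sum_i\Phi^{[i]}(x^*,v_w^{[i]}(k))=p^*$. The fixed functions $\Phi^{[i]}(\cdot,w^*)$ are Lipschitz on $X$, so $\sum_i\Phi^{[i]}(v_x^{[i]}(k),w^*)\ge F(\hat x(k))-C\delta(k)$. Using $2C\alpha\delta\le C^2\alpha^2+\delta^2$ in (8), we obtain
$$W(k+1)+2\alpha(k)\big(F(\hat x(k))-p^*\big)\le W(k)+r(k),\tag{9}$$
where $r(k):=\alpha(k)^2\big(C+\|G(k)\|^2\big)+\delta(k)^2$. The second term on the left is non-negative, because $\hat x(k)\in X$.

*Step 3: the errors are summable.* Since $v_x^{[i]}(k)\in X$, we have $\|G^{[i]}(k)\|\le C(1+\|v_w^{[i]}(k)\|)$, and so $\|G(k)\|^2\le C(1+W(k))$. Since $v^{[i]}(k)\in Z=Z^{[i]}$, inequality (2) gives $\|e(k)\|\le\alpha(k)\|G(k)\|$. Sum (9) and bound $\sum\delta(k)^2$ by Lemma 5.1(a). For some constant $C_0$ and all $K$, this yields
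$$W(K)\le W(0)+\sum_{k<K}r(k)\le C_0\Big(1+\sum_{k<K}\alpha(k)^2W(k)\Big)=:H(K).\tag{10}$$
Then $H(K+1)\le(1+C_0\alpha(K)^2)H(K)$, so $H$ is bounded. By (10), $\sum_kr(k)<\infty$, and in particular $\delta(k)\to0$. By (9), the sequence $W(K)-\sum_{k<K}r(k)$ is non-increasing. It is bounded below, so $W(k)$ converges. Summing (9) also gives
$$\sum_k\alpha(k)\big(F(\hat x(k))-p^*\big)<\infty.\tag{11}$$

*Step 4: the limit.* By Assumption 2.3, $\hat w(k+1)=\hat w(k)+\frac{\alpha(k)}N\sum_ic(v_x^{[i]}(k))\ge\hat w(k)$. This sequence is bounded because $W$ is, so it has a limit $\tilde w$. The identity
$$W(k)=N\|\hat x(k)-x^*\|^2+N\|\hat w(k)-w^*\|^2+\delta(k)^2$$
now shows that $\|\hat x(k)-x^*\|$ converges, for every $x^*\in X^*$.

By (11), $\sum_k\alpha(k)=\infty$ and the compactness of $X$, some subsequence of $\hat x(k)$ tends to a point $\tilde x\in X$ with $F(\tilde x)=p^*$. By Step 1, $\tilde x\in X^*$. Taking $x^*=\tilde x$ shows that the whole sequence tends to $\tilde x$. Since $\delta(k)\to0$, we conclude that $z^{[i]}(k)\to(\tilde x,\tilde w)$ for all $i$.

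*Step 5: the optimal value.* The inputs in (5) tend to zero, so $y^{[i]}(k)-\hat y(k)\to0$ by Lemma 5.1(b). Averaging (5) over $i$ and telescoping gives $\hat y(k+1)=\sum_if^{[i]}(x^{[i]}(k))$, which tends to $p^*$. ∎

### C. Proof of Theorem 3.1

Here the sets $Z^{[i]}$ are compact, so the states, $G(k)$ and $e(k)$ are bounded. We use the following observation twice. If $\varphi,\psi\ge0$ are continuous on a compact set and $\varphi$ vanishes wherever $\psi$ does, then for every $\epsilon>0$ there is $C_\epsilon$ with
$$\varphi\le\epsilon+C_\epsilon\psi.\tag{12}$$
This holds because $\psi$ is bounded away from zero on $\{\varphi\ge\epsilon\}$.

**Claim 1:** *$U(k):=\min_{z\in Z}W_z(k)$ tends to zero.*

*Proof.* By (8) and boundedness,
$$W_z(k+1)+\|e(k)\|^2\le W_z(k)+C\alpha(k)\qquad\text{for all }z\in Z.\tag{13}$$
Fix an integer $T\ge1$. For all large $k$ we have $\sum_{t=k}^{k+T-1}\alpha(t)\le1$. Then (13) and Lemma 5.1(a) give $\sum_{t=k}^{k+T-1}\delta(t)^2\le C$, with $C$ independent of $T$.

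Both $U$ and $\delta$ are continuous functions of the joint state, which lies in $\prod_iZ^{[i]}$ from time 1 on. On that set, $\delta=0$ implies $U=0$, so $U\le\epsilon+C_\epsilon\delta^2$ by (12). Also, (13) gives $U(k+T)\le U(t)+o(1)$ for $k\le t<k+T$ as $k\to\infty$. Averaging over these $t$ yields $\limsup_kU(k)\le\epsilon+C_\epsilon C/T$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

Let $\zeta(k)\in Z$ attain the minimum defining $U(k)$. All $z^{[i]}(k)$ and $v^{[i]}(k)$ lie within $\sqrt{U(k)}$ of $\zeta(k)$. For $z'=(x',\mu')$ and $z=(x,\mu)$, put
$$\Gamma(z',z):=\mathcal L(x',\mu)-\mathcal L(x,\mu').$$
Summing (8) and using Lipschitz continuity, we obtain, for $k\le l$ and $z\in Z$,
$$N\|\zeta(l)-z\|^2+2\sum_{t=k}^{l-1}\alpha(t)\Gamma(\zeta(t),z)\le N\|\zeta(k)-z\|^2+\omega(k)\Big(1+\sum_{t=k}^{l-1}\alpha(t)\Big),\tag{14}$$
where $\omega(k):=C\sup_{t\ge k}\big(\alpha(t)+\sqrt{U(t)}\big)\to0$.

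**Claim 2:** *If $z'\in Z$ and $\Gamma(z',z)\le0$ for all $z\in Z$, then $z'\in Z^*$.*

*Proof.* Take $(x^*,\mu^*)\in Z^*\subseteq Z$. For all $(x,\mu)\in Z$,
$$\mathcal L(x',\mu)\le\mathcal L(x^*,\mu')\le p^*\le\mathcal L(x',\mu^*)\le\mathcal L(x,\mu').$$
Hence $\mu'\in D^*$, and the choice $\mu=0$ gives $f(x')\le p^*$. By (6), we may also obtain $\mu$ by slightly increasing the $\ell$-th coordinate of $\mu^*$, which gives $g_\ell(x')\le0$. So $x'\in X^*$. ∎

**Claim 3:** *Part (a) holds.*

*Proof.* Consensus follows from Claim 1. Let $z'$ be a cluster point of the weighted averages of $z^{[i]}(t)$. Since $\sum_t\alpha(t)=\infty$, it is also a cluster point of the weighted averages of $\zeta(t)$ started at any fixed time $k$. In particular $z'\in Z$. Divide (14) by $\sum_{t=k}^{l-1}\alpha(t)$, use the convexity of $\Gamma(\cdot,z)$, and let $l\to\infty$ along the relevant subsequence. This gives $2\Gamma(z',z)\le\omega(k)$ for every $k$, so Claim 2 applies. ∎

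**Claim 4:** *Part (b) holds.*

*Proof.* We argue as in LaSalle's invariance principle. Define the compact set
$$\Omega:=\{(x,\mu)\in Z:\ x\in X^*,\ \mu^Tg=0\text{ on }X^*\},$$
and note that $\Gamma=0$ on $\Omega\times\Omega$. For $z\in Z$ and $z^*\in Z^*$,
$$\Gamma(z,z^*)=\big[\mathcal L(x,\mu^*)-p^*\big]+\big[-N\mu^Tg(x^*)\big]$$
is a sum of two non-negative terms. Suppose that both vanish. If $g<0$ on $X$, then $\mu=\mu^*=0$ and $x\in X^*$. If $f$ is strictly convex, then $X^*=\{x^*\}$, and $x=x^*$ because both points minimize $\mathcal L(\cdot,\mu^*)$ on $X$. In either case $z\in\Omega$. Thus the continuous function $\psi(z):=\min_{z^*\in Z^*}\Gamma(z,z^*)\ge0$ vanishes only on $\Omega$.

Let $d:=\limsup_k\operatorname{dist}(\zeta(k),Z^*)$, and choose times $l_s\to\infty$ along which this value is approached. For large $s$, let $k_s$ be the largest index with $\sum_{t=k_s}^{l_s-1}\alpha(t)\ge2$. Then $k_s\to\infty$ and these sums tend to 2. Apply (14) on $[k_s,l_s]$, with $z$ the point of $Z^*$ nearest to $\zeta(k_s)$. By the definition of $d$, we get $\sum_{t=k_s}^{l_s-1}\alpha(t)\psi(\zeta(t))\to0$. Then (12) gives
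$$\sum_{t=k_s}^{l_s-1}\alpha(t)\operatorname{dist}(\zeta(t),\Omega)\to0.\tag{15}$$

The indices $j\in[k_s,l_s)$ with $\sum_{t=j}^{l_s-1}\alpha(t)\ge1$ have total step-size at least 1. By (15), we can choose $j_s$ among them so that, along a subsequence, $\zeta(j_s)\to z'\in\Omega$. Since $|\Gamma(\cdot,z')|\le C\operatorname{dist}(\cdot,\Omega)$ on $Z$, relations (15) and (14), with $k=j_s$ and $z=z'$, give
$$\max_{j_s\le l\le l_s}\|\zeta(l)-z'\|\to0.$$
Now apply (14) on $[j_s,l_s]$ with any $z\in Z$. The two squared distances have the same limit, so $\Gamma(z',z)\le0$. By Claim 2, $z'\in Z^*$. As $\zeta(l_s)\to z'$, we have $d=0$, and hence $\operatorname{dist}(z^{[i]}(k),Z^*)\to0$.

Together with consensus, this gives $\sum_if^{[i]}(x^{[i]}(k))\to p^*$. Moreover, (13) with $z=\zeta(k)$ shows that $x^{[i]}(k+1)-x^{[i]}(k)\to0$. Step 5 of Section V-B therefore applies and gives $y^{[i]}(k)\to p^*$. ∎

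## VI. Counterexamples

### A. Proof of Proposition 3.1

We shrink one local set in stages, so that the optimal solution jumps from side to side while the trajectory computed so far stays unchanged.

Let $Q_0:=[0,1]\times[-1,1]\times[0,1]$. Take two agents, all weights equal to $1/2$, $g\equiv-1$, and
$$f^{[1]}(x)=f^{[2]}(x)=-x_1,\qquad X^{[1]}=\{x\in Q_0:x_3=0\}.$$
Start from $x^{[1]}(0)=(0,0,0)$ and $x^{[2]}(0)=(0,0,1)$. Remark 3.1 applies with $\gamma^{[i]}=1$, and the primal updates do not depend on the dual estimates. For $s\ge1$ and numbers $\epsilon_s>0$ to be chosen, put
$$\phi_s(x):=x_1-4^{-s}\big(2+(-1)^sx_2\big),\qquad Q_s:=\{x\in Q_{s-1}:x_3\ge\epsilon_s\phi_s(x)\}.$$
Let *run $s$* be the primal trajectory with $X^{[2]}=Q_s$. It has two properties.

1. *The third coordinate of $x^{[2]}(k)$ is always positive.* At time $k$, agent 2 projects a point $u$ with $u_3=x_3^{[2]}(k)/2$. The set $Q_s$ is closed under raising the third coordinate up to 1. Hence the projection has third coordinate at least $u_3$, since otherwise raising it would give a point closer to $u$.

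2. *For $s\ge1$, we have $x_2^{[2]}(k)\to(-1)^s$.* Since $3\cdot4^{-s}<4^{-(s-1)}$, the feasible set is $\{x\in X^{[1]}:\phi_s(x)\le0\}$. The only optimal point is $(3\cdot4^{-s},(-1)^s,0)$, and Theorem 3.1(b) applies.

Set $k_0:=0$, and suppose that $Q_{s-1}$ and $k_{s-1}$ have been chosen. By property 1, we can take $\epsilon_s$ so small that $Q_s$ contains the points $x^{[2]}(0),\dots,x^{[2]}(k_{s-1})$ of run $s-1$. A projection that lands in a closed convex subset is also the projection onto that subset. Therefore runs $s-1$ and $s$ agree up to time $k_{s-1}$. By property 2, we can choose $k_s>k_{s-1}$ with $(-1)^sx_2^{[2]}(k_s)\ge1/2$ in run $s$.

Finally, take $X^{[2]}:=\bigcap_sQ_s$. This set is compact and convex and contains the origin, so Assumptions 2.1–2.4 hold. It also contains the estimates of agent 2 in run $s$ up to time $k_s$, because all later runs share them. The resulting trajectory thus agrees with run $s$ up to time $k_s$, for every $s$. Hence $(-1)^sx_2^{[2]}(k_s)\ge1/2$ for all $s\ge1$, and $x^{[2]}(k)$ does not converge. ∎

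The same primal trajectory refutes [17, Corollary 6.1], which concerns (1) without $g$ and $h$. It also shows that the hypothesis $X^{[i]}=X$ cannot simply be deleted from Theorem 4.1.

### B. An example with an active constraint

The familiar rotation of primal-dual iterates shows that Theorem 3.1(b) fails without its additional hypothesis. Take $N=1$, $X=[-1,1]$, $f(x)=-x$, $g(x)=x$ and $M^{[1]}=[0,R]$ with $R>1$. Then $\mathcal L(x,\mu)=x(\mu-1)$ and $Z^*=\{(0,1)\}$.

Before projection, a step multiplies the distance to $(0,1)$ by $\sqrt{1+\alpha(k)^2}$. If the projection moves the point, the result lies on the boundary of $X\times M^{[1]}$, at distance at least $\min\{1,R-1\}$ from $(0,1)$. So every trajectory started outside $Z^*$ stays bounded away from it.

## VII. Discussion

### A. Comparison with the original proof

The proof of [17, Theorem 4.2] treats the primal and dual iteration relations separately, so it must follow the penalty function along multipliers that might diverge. It uses a penalty saddle-point theorem, eight summability statements, limits of two weighted averages, and a case distinction between bounded and unbounded multipliers. It also imports consensus estimates from [12] and [16].

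In (9), the penalty function is evaluated only at the fixed weight $w^*$. There is one error sequence to sum, and (10) sums it while bounding the multipliers. The added vector $\mathbf 1$ in $w^*$ removes the need for a separate feasibility argument. No weighted averages or case distinctions remain, and the one consensus estimate is proved in Lemma 5.1.

### B. A gap in the original argument

Lemmas 5.4 and 5.8 of [17] deduce the convergence of $a(k):=\sum_i\|x^{[i]}(k)-x\|^2$ from an inequality of the form $a(k+1)\le a(k)+o(1)$. The sequence $a(k)=2+\sin\log(k+1)$ shows that this inference is invalid. For the DPPDS algorithm, Section V-B closes the gap by producing summable errors. For the DLPDS algorithm, Proposition 3.1 shows that it cannot be closed.

## VIII. Conclusion

We have proved the convergence theorem for the DPPDS algorithm with a single Lyapunov function, under the standard step-size conditions and with convergence of the dual estimates. For the DLPDS algorithm, we have shown that convergence to a point can fail. Its weighted averages always approach the primal-dual optimal set, and so do the estimates themselves when the inequality constraint is strict throughout $X$ or the objective is strictly convex.
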